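# Signed Leveraging Coefficients Cannot Guarantee More Than polylog(C)/C Accuracy in Multi-Class Kernel Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-class leveraged $k$-NN (MLNN) learns one real coefficient per prototype, where one-versus-all learning uses one per prototype and class. We show that this saving can cost almost all of the accuracy.

For $C$ classes, we construct a balanced, high-dimensional sample on which every leveraged rule with a sufficiently wide Gaussian kernel has training accuracy $O(\log^3 C/C)$. On the same sample, one-versus-all rules make no error, and the exponential risk of MLNN has infimum zero. The bound allows coefficients of any sign and size. It survives small perturbations of the points and extends to other smooth radial kernels. It is optimal up to the logarithmic factor, since the Gaussian kernel always attains $2/C$ on distinct points.

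Negative coefficients are the main difficulty: on $m$ distinct points of a line, they guarantee accuracy $1/2-C/m$ with the Gaussian kernel.

## 1 Introduction

A leveraged nearest neighbor rule classifies a query by a weighted vote of training examples, called prototypes. In the one-versus-all approach [2], each prototype has a separate coefficient for each of the $C$ classes. The MLNN algorithm of Piro, Nock, Nielsen and Barlaud [1] keeps a single coefficient per prototype and weights the votes by a kernel. Its analysis concerns an exponential risk, which is small when the score of the true class is well above the *average* score. Correct prediction requires more, namely that the true class have the *largest* score. One may hope to close this gap with a better loss or a better boosting procedure.

Earlier work leaves this hope open. Mukherjee and Schapire [3] showed that the weak learning condition associated with this exponential risk is too weak for multiclass boosting. Their counterexample uses a small, specially chosen set of weak classifiers. MLNN has one weak classifier per example, and with a Gaussian kernel these fit every two-class sample of distinct points. Support vector machines with one variable per example go back to Szedmak and Shawe-Taylor [4]. Doğan et al. [5] compare the consistency of multiclass machines, and Mroueh et al. [6] obtain consistent methods from simplex coding. These results concern particular training objectives. We know of no published bound on the multiclass accuracy of the whole family of signed kernel votes.

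In this paper, we determine the worst case of that accuracy up to a factor $O(\log^3C)$. For the Gaussian kernel in unrestricted dimension, it lies between $2/C$ and $O(\log^3C/C)$. The upper bound holds for all real coefficient vectors, so no choice of loss, oracle, step size or stopping time avoids it.

Two obstacles stand in the way of such a bound. First, with signed coefficients, each class can prescribe its scores on its own examples freely. Second, the kernel matrix is positive definite, so its diagonal cannot be made small compared with the other entries. We overcome both with an identity for Cauchy matrices. It lets a positive definite matrix produce the scores of an *indefinite* one, up to a low-rank term. The indefinite part penalizes classes that use their freedom, and the low-rank term lives on subspaces that linear scores can hardly tell apart.

Sec. 2 presents the construction and states its properties. Sec. 3 gives a four-point example and treats the truncated and adaptive kernels of [1]. Sec. 4 concludes. The proofs of the results of Sec. 2 are in the appendix.

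## 2 Method

### 2.1 Problem statement and notations

A sample $\mathcal S$ consists of $m$ distinct points $x_p$ with labels $y_p\in\{1,\dots,C\}$, each class being present. It is *balanced* if all classes have the same size. The class vector $\mathbf y_p$ has entry $1$ at $y_p$ and $-1/(C-1)$ elsewhere. The leveraged rule of [1, Eq. (2)] predicts the class $a$ that maximizes
$$h_a(x)=\sum_p\alpha_pK(x,x_p)\,\mathbf y_{pa},\qquad \alpha\in\mathbb R^m .$$
Prototype selection corresponds to setting some coefficients to zero. Define
$$f_a(x)=\sum_{p:\,y_p=a}\alpha_pK(x,x_p). \tag{1}$$
Then $(C-1)h_a=Cf_a-\sum_cf_c$, so the rule maximizes $f_a$. Example $p$ is *correct* if $f_{y_p}(x_p)>f_a(x_p)$ for all $a\ne y_p$. We write $\operatorname{acc}(\mathcal S,K)$ for the largest fraction of correct examples over all $\alpha\in\mathbb R^m$.

The *edge* of $p$ is $\frac1C\sum_a\mathbf y_{pa}h_a(x_p)=h_{y_p}(x_p)/(C-1)$. The exponential risk of [1] is the mean of $\exp(-\text{edge})$, and its empirical risk is the fraction of negative edges.

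We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Constants in $O(\cdot)$ are absolute.

### 2.2 What leveraged rules can always fit

We start with consequences of classical interpolation theory.

**Theorem 1** *Let $K$ be a Gaussian kernel of any bandwidth. On every sample:*

*(a) some one-versus-all rule makes no error;*

*(b) the exponential risk has infimum zero, and all edges can be made positive;*

*(c) $\operatorname{acc}(\mathcal S,K)\ge2/C$;*

*(d) if the points lie on a line, then $\operatorname{acc}(\mathcal S,K)\ge1/2-C/m$.*

In (d), negative coefficients let each class claim narrow intervals around half of its examples while disturbing no other class. Our construction must prevent all cancellations of this kind.

### 2.3 The construction

We use four ingredients, which are chosen in the appendix.

- A graph on the classes, without loops. We write $a\sim c$ for adjacency.
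- Subspaces $V_1,\dots,V_C$ of $\mathbb R^N$, each of dimension $D$. Let $\mathcal V$ be their external orthogonal direct sum, of dimension $CD$.
- A list of $n$ *blocks*. A block consists of an orthogonal basis of each $V_c$, with vectors of norm $\sqrt D$. Each basis vector $\xi_p\in V_c$ gives an example $p$ of class $c$, and $i(p)$ denotes its block. Thus each class has $n_0=nD$ examples.
- A symmetric operator $P$ on $\mathcal V$, with components $P_{ca}:V_a\to V_c$, and a symmetric $m\times m$ matrix $R$. Both vanish between non-adjacent classes, and in particular within a class. We write $R_{pa}\in\mathbb R^{n_0}$ for the part of row $p$ in the columns of class $a$.

For $0<\eta\le1$, let $G$ be the positive definite operator on $\mathcal V$ with quadratic form $\|\sum_cz_c\|^2+\eta\sum_c\|z_c\|^2$, the first sum being taken in $\mathbb R^N$. Choose distinct $d_1,\dots,d_n\in(0,1)$. Choose distinct $\lambda_1,\dots,\lambda_n>1$ so large that every $P+\lambda_jG$ is positive definite. For $\delta>0$, set
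$$M_{pp'}=\sum_{j=1}^n\frac{\langle\xi_p,(P+\lambda_jG)_{y_py_{p'}}\,\xi_{p'}\rangle}{(\lambda_j-d_{i(p)})(\lambda_j-d_{i(p')})}+\delta R_{pp'} . \tag{2}$$
Our sample will have Gram matrix $M$. Positivity of $M$ comes from the operators $P+\lambda G$ with large $\lambda$. The next lemma shows that the scores are nevertheless governed by $\lambda$ near zero. It is an instance of the low displacement rank of Cauchy-like matrices [7].

**Lemma 1** *Fix the four ingredients and $\zeta>0$. The parameters in (2) and a number $\tau>0$ can be chosen so that $M$ is positive definite and the following holds. For every matrix $M'$ with $\|M'-M\|\le\tau$ and every $\alpha$, there are vectors $w_a,u_{ia}\in V_a$ and $v_a\in\mathbb R^{n_0}$ such that, for each class $a$ and each $p$ of class $c$ in block $i$,*
$$\sum_{p':\,y_{p'}=a}M'_{pp'}\alpha_{p'}=\langle\xi_p,w_a\rangle+\langle\xi_p,P_{ca}u_{ia}\rangle+\langle R_{pa},v_a\rangle+e_{pa}, \tag{3}$$
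*where $|e_{pa}|\le\zeta(\|w_a\|+\|u_{ia}\|+\|v_a\|)$.*

The terms involving $P$ and $R$ vanish when $a=c$. Large vectors $u_{ia}$ or $v_a$ therefore do little for class $a$, while they disturb the adjacent classes. When these vectors are moderate, non-adjacent classes compete essentially through the linear scores $\langle\xi_p,w_a\rangle$, and $w_a$ is the same in all blocks.

### 2.4 Properties of the construction

We state the main result first for matrices, where we also allow a free bias for each class.

**Theorem 2** *There is an absolute constant $A$ such that for every $C\ge3$ there are a balanced labeling of $m=m(C)$ indices, a positive definite matrix $M$ and $\tau>0$ with the following property. For every real matrix $M'$ with $\|M'-M\|\le\tau$, every $\alpha\in\mathbb R^m$ and every $b\in\mathbb R^C$, the scores*
$$F_a(p)=b_a+\sum_{p':\,y_{p'}=a}M'_{pp'}\alpha_{p'} \tag{4}$$
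*have their unique maximum at $a=y_p$ for at most a fraction $A\ln^3C/C$ of the indices $p$.*

Breaking ties by a fixed order of the classes does not help, because it amounts to a small change of $b$.

**Theorem 3** *For every $C\ge3$ there are a balanced sample of $m=m(C)$ points in $\mathbb R^m$ and a neighborhood $\mathcal U$ of this point configuration with the following property. Let $\varphi(0)=1$ and $-\infty<\varphi'(0)<0$, and put $K_\sigma(x,x')=\varphi(\|x-x'\|^2/\sigma^2)$. There is $\sigma_0$ such that*
$$\operatorname{acc}(\mathcal S,K_\sigma)\le A\,\frac{\ln^3C}{C}\qquad\text{for all }\mathcal S\in\mathcal U\text{ and all }\sigma\ge\sigma_0 .$$

The points can be rescaled. Hence, for the Gaussian kernel of any prescribed bandwidth, Theorems 1 and 3 give
$$\frac2C\ \le\ \inf_{\mathcal S}\operatorname{acc}(\mathcal S,K)\ \le\ A\,\frac{\ln^3C}{C},$$
where $\mathcal S$ ranges over $C$-class samples in all dimensions.

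## 3 Examples

### 3.1 Three classes and four points

Exact fitting already fails for $C=3$. Give the points $0,1,2,3$ the labels $1,2,3,1$, and let $K(x,x')=q^{(x-x')^2}$ with $q=0.9$.

The coefficient vectors that make all four points correct form a convex set that is invariant under reflection. If this set is nonempty, it contains a vector $(s,t,t,s)$. Correctness at $x=1$ requires $t>qt$ and $t>(q+q^4)s$. Correctness at $x=0$ requires $(1+q^9)s>qt$. Thus $s,t>0$ and $1+q^9>q^2+q^5$. This is false, since $1+q^9<1.39$ and $q^2+q^5>1.40$.

### 3.2 Truncated and adaptive kernels

The experiments of [1] truncate the Gaussian kernel to the $k$ nearest neighbors of the query. Assume that neighbors are sought in the whole sample and that a training point is its own neighbor. Take any number of distant translates of our sample, and let $k=m(C)$. The translates do not interact, so the bound of Theorem 3 holds for arbitrarily large samples with this fixed $k$.

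The adaptive variant sets $\sigma$ to $\sqrt2$ times the distance from the query to its $k$-th neighbor. Add to each translate one point of class $1$ at a large distance $\varrho$, keep the enlarged translates far apart, and let $k=m(C)+1$. At the original points, $\sigma^2=2\varrho^2(1+o(1))$ as $\varrho\to\infty$. Expansion (9) of the appendix then remains valid, with $M'$ possibly asymmetric. The extra point contributes only to the score of class $1$. Count that whole class as correct, and apply Theorem 2 with $b_1$ very negative. The accuracy is again $O(\ln^3C/C)$.

### 3.3 Test accuracy

Let the data distribution be uniform on the sample of Theorem 3, and use the untruncated kernel with $\sigma\ge\sigma_0$. A leveraged rule trained on any number of draws still has the form (1). Its test accuracy is therefore at most $A\ln^3C/C$. In contrast, uniform $k$-NN makes no error once every point has been drawn $k$ times.

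## 4 Conclusion

With a Gaussian kernel, the rules available to MLNN can have arbitrarily small exponential risk while none of them beats chance by more than a factor $O(\log^3C)$.

The cause is the class coding rather than the number of coefficients. Indeed, choose $f_1>0$, and let $g=f_2+\dots+f_C$ interpolate the values $y_pf_1(x_p)$ on classes $2,\dots,C$. The scores $a\,g-\frac{a^2}2f_1$ also use one coefficient per prototype, and they classify these $C-1$ classes correctly.

Our bound is a worst-case statement for large $C$. The construction uses a high dimension and an ill-conditioned kernel matrix, and its truncated versions need $k$ to grow with $C$. It does not contradict the experiments of [1] with $k=11$. We leave open the exact logarithmic factor, and the worst case in each fixed dimension $d\ge2$.

## 5 Appendix

### 5.1 Proof of Theorem 1

The Gaussian kernel matrix $K$ on distinct points is positive definite and has positive entries. Any values on the sample can thus be interpolated, which gives (a).

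The vector of edges is $\frac1C\sum_aY_aKY_a\,\alpha$, where $Y_a=\operatorname{diag}(\mathbf y_{pa})_p$. This matrix is positive definite, so all edges can be given the same arbitrarily large value. This proves (b).

For (c), let $1$ and $2$ be the two largest classes. Choose their coefficients so that $f_1-f_2$ equals $1$ on class $1$ and $-1$ on class $2$. Give all other prototypes sufficiently negative coefficients.

For (d), consider a class $a$ with $m_a$ points and put $t=\lfloor(m_a-1)/2\rfloor$. Surround $t$ of its points by disjoint closed intervals that contain no other sample point. Using $2t+1$ prototypes, choose a nonzero $f_a$ that vanishes at the $2t$ endpoints. Up to a positive factor, $f_a$ is a combination of $2t+1$ real exponentials, so it has at most $2t$ real zeros counted with multiplicity [8]. After a possible change of sign, it is positive inside the intervals and negative outside. Doing this for every class makes at least $m/2-C$ points correct. ∎

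### 5.2 Proof of Lemma 1

Let $M^0=M-\delta R$, and put $z_j=\sum_p\alpha_p\xi_p/(\lambda_j-d_{i(p)})\in\mathcal V$. Then
$$\alpha^{\top}M^0\alpha=\sum_j\langle z_j,(P+\lambda_jG)z_j\rangle .$$
The Cauchy matrix $(1/(\lambda_j-d_i))$ is invertible and each block is a basis of $\mathcal V$. So the $z_j$ all vanish only when $\alpha=0$, and $M^0$ is positive definite.

Let $z_{ja}$ be the component of $z_j$ in $V_a$. Define
$$w_a=\sum_jz_{ja},\qquad u_{ia}=\sum_j\frac{z_{ja}}{\lambda_j-d_i},\qquad v_a=\delta\,(\alpha_{p'})_{y_{p'}=a}.$$
The identity $\frac{P+\lambda_jG}{\lambda_j-d_i}=\frac{P+d_iG}{\lambda_j-d_i}+G$ gives
$$\sum_{y_{p'}=a}M^0_{pp'}\alpha_{p'}=\langle\xi_p,(P+d_iG)_{ca}u_{ia}\rangle+\langle\xi_p,G_{ca}w_a\rangle .$$
Moreover $\langle\xi_p,G_{ca}z\rangle=(1+\eta\mathbf 1_{c=a})\langle\xi_p,z\rangle$ for $z\in V_a$. Hence (3) holds with
$$|e_{pa}|\le\eta\sqrt D\,\|w_a\|+2d_i\sqrt D\,\|u_{ia}\|+(\tau/\delta)\|v_a\| .$$
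First take $\eta$ and the $d_i$ below $\zeta/(2\sqrt D)$, and then choose the $\lambda_j$. Take $\delta$ so small that $M$ is positive definite, and put $\tau=\zeta\delta$. ∎

### 5.3 The graph and the subspaces

Theorem 2 is trivial for bounded $C$ if $A$ is large, so we assume that $C$ exceeds a large absolute constant. Put
$$\ell=\ln C,\qquad L=\lceil100\ell\rceil,\qquad\theta=1/L .$$
Fix a graph on the classes with two properties:

- **(G1)** Every set of $t\ge L$ classes spans at least $t^2/8$ edges.
- **(G2)** Any $L$ classes have fewer than $L$ common neighbors.

A uniformly random graph works. By Hoeffding's inequality, (G1) fails with probability at most $\sum_{t\ge L}C^te^{-t^2/48}$. Property (G2) fails with probability at most $C^{2L}2^{-L^2}$.

The next lemma is a metric analogue of the subspace designs of coding theory [9].

**Lemma 2** *For every sufficiently large multiple $N$ of $L$, there are subspaces $V_1,\dots,V_C\subset\mathbb R^N$ of dimension $D=(1-\theta)N$ with the following properties. Let $Q_c$ be the orthogonal projection onto $V_c^\perp$.*

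*(i) Any $L$ of the subspaces intersect in $\{0\}$.*

*(ii) For every $1\le r\le C$ and every $N\times r$ matrix $Z$ with orthonormal columns, all but $O(r\ell)$ classes $c$ satisfy*
$$\|Q_cZ\|\le5\sqrt\theta,\qquad\|Z^{\top}Q_cZ-\theta I\|_F^2\le36\,\theta . \tag{5}$$

*Proof.* Let $Q_c=O_c^{\top}QO_c$, where $Q$ is a fixed projection of rank $\theta N$ and the $O_c$ are independent and uniform in $SO(N)$. Then (i) holds almost surely.

We use the following concentration inequality [10, Thm. 5.17]. If $F$ is $\lambda$-Lipschitz on $SO(N)^t$ for the Euclidean sum of the Frobenius distances, then $\Pr(F\ge\mathbb EF+s)\le\exp(-c_0Ns^2/\lambda^2)$, with $c_0>0$ absolute.

Let $\Delta_c(Z)$ be the distance from the vector of singular values of $Q_cZ$ to $(\sqrt\theta,\dots,\sqrt\theta)\in\mathbb R^r$. By Mirsky's inequality, it is $1$-Lipschitz in $O_c$ and in $Z$ for the Frobenius norm. The entries of $Z^{\top}Q_cZ-\theta I$ have mean zero and variance $O(1/N)$, so $\mathbb E\Delta_c(Z)\to0$ as $N\to\infty$. Thus $\Pr(\Delta_c(Z)>1/2)\le e^{-c_0N/16}$ for large $N$.

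The matrices $Z$ have a Frobenius $1/2$-net of size at most $(5C)^{Nr}$. The probability that some net point has $t$ classes with $\Delta_c>1/2$ is at most $2^C(5C)^{Nr}e^{-c_0Nt/16}$. This tends to zero for a suitable $t=O(r\ell)$. So, for every $Z$, all but $O(r\ell)$ classes have $\Delta_c(Z)\le1$.

Next fix a set of $t$ classes, and let $F(Z)$ be the sum of $\|Q_cZ\|$ over this set. For any fixed $N\times r$ matrix with $\|Z\|\le1$, this sum is $\sqrt t$-Lipschitz in the rotations. Its mean is at most $\frac32t\sqrt\theta$ for large $N$, because $Z$ is a matrix with orthonormal columns times a contraction. Hence
$$\Pr\left(F(Z)\ge\tfrac52t\sqrt\theta\right)\le e^{-c_0Nt\theta}.$$
The unit ball of the operator norm has a $1/2$-net of size at most $5^{Nr}$. Since $F$ is a seminorm, its supremum on the ball is at most twice its maximum on the net. A union bound with a suitable $t=O(r/\theta)=O(r\ell)$ shows that, with probability tending to one, every $Z$ has fewer than $t$ classes with $\|Q_cZ\|>5\sqrt\theta$.

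For a class outside both exceptional sets, each singular value $s$ of $Q_cZ$ satisfies $|s^2-\theta|\le6\sqrt\theta\,|s-\sqrt\theta|$. This gives (5). ∎

### 5.4 Linear scores are near chance

Let $\mu_c=\mathcal N(0,I-Q_c)$ be the standard Gaussian measure on $V_c$. We compare each $\mu_c$ with the single measure $\gamma=\mathcal N(0,(1-\theta)I)$.

**Lemma 3** *Suppose that $c$ and $Z$ satisfy (5). Let $E=\{x:\langle x,w\rangle\ge\psi(Z^{\top}x)\}$, where $w\in\mathbb R^N$ and $\psi:\mathbb R^r\to[-\infty,\infty)$ is measurable. Then $\mu_c(E)=O(\gamma(E)+1/C)$.*

*Proof.* Choose a unit vector $e$ orthogonal to the columns of $Z$, such that $w$ lies in the column space of $[Z,e]$ and $\langle w,e\rangle\ge0$. We work in these $r+1$ coordinates. The event $E$ is increasing in the last one.

Obtain $\mu'$ from $\mu_c$ by adding independent centered Gaussian noise of variance $\frac12\|Q_ce\|^2$ to the last coordinate. Then $\mu_c(E)\le2\mu'(E)$.

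Write the covariance of $\mu'$ as $I-T$. For a unit vector $(z,s)\in\mathbb R^r\times\mathbb R$, put $u=Q_cZz$ and $v=sQ_ce$. The quadratic form of $T$ at $(z,s)$ equals
$$\|u+v\|^2-\tfrac12\|v\|^2=\tfrac12\|v+2u\|^2-\|u\|^2\in[-25\theta,\,3/4],$$
since $\|u\|\le5\sqrt\theta$, $\|v\|\le1$ and $\theta$ is small.

Let $1+t_j$ be the eigenvalues of $(I-T)/(1-\theta)$. Then $-3/4\le t_j\le27\theta$. The leading $r\times r$ submatrix of $T$ is $Z^{\top}Q_cZ$. By Cauchy interlacing and (5), the sum of the $t_j^2$ over all but the two extreme eigenvalues is $O(\theta)$.

Put $\beta=1/(36\theta)$ and $g(s)=s-\ln(1+s)$. For $s\ge-3/4$ we have $g(s)\le2\min(s^2,|s|)$. Gaussian integration gives
$$\ln\Big\|\frac{d\mu'}{d\gamma}\Big\|_{L^{1+\beta}(\gamma)}=\sum_j\frac{\beta g(t_j)+g(-\beta t_j)}{2(1+\beta)}\le\sum_j\left(t_j^2+\min(\beta t_j^2,|t_j|)\right)=O(1).$$
By Hölder's inequality, $\mu'(E)\le O(1)\,(\gamma(E)+1/C)^{1-1/(1+\beta)}$. The result follows because $C^{1/(1+\beta)}\le C^{36\theta}=O(1)$. ∎

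By Lemma 2(i) and compactness, there is $\rho\in(0,1/3]$ such that no unit vector is within distance $3\rho$ of $L$ of the subspaces. Put $\epsilon=\rho/C^2$. Given $w_a\in V_a$ and $b_a\in\mathbb R$, let $X_a(x)=b_a+\langle x,w_a\rangle$. For a set $\mathcal A$ of classes, define
$$E_c(\mathcal A)=\left\{x:\ X_c(x)\ge X_a(x)-\epsilon(\|w_a\|+\|w_c\|)\ \text{ for all }a\in\mathcal A\text{ with }a\not\sim c\right\}.$$

**Lemma 4** *If $w_a\ne0$ for all $a\in\mathcal A$, then $\sum_{c\in\mathcal A}\mu_c(E_c(\mathcal A))=O(\ell^3)$.*

*Proof.* It suffices to show that the $t$-th largest term is $O(\ell^2/t)$. Let $\mathcal A_t$ consist of the classes with the $t$ largest terms. Put $r=\lfloor t/(A_0\ell)\rfloor$, where the constant $A_0$ is so large that $r$ plus the bound on exceptions in Lemma 2(ii) is at most $t/2$. If $r<L$, then $t=O(\ell^2)$ and there is nothing to prove. Otherwise let $\mathcal R$ be a uniformly random $r$-subset of $\mathcal A_t$, and draw $x$ from $\gamma$ independently.

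Call $a$ and $c$ *close* if $\|w_a-w_c\|<\rho(\|w_a\|+\|w_c\|)$. This implies $\|w_c\|<2\|w_a\|$, so $w_a$ is within $3\rho\|w_a\|$ of $V_c$. Each class is therefore close to fewer than $L$ classes. For a pair that is not close, bounding the Gaussian density gives
$$\Pr\big(|X_a(x)-X_c(x)|\le\epsilon(\|w_a\|+\|w_c\|)\big)\le\epsilon/\rho=C^{-2}. \tag{6}$$

List $\mathcal A_t$ by decreasing $X_a(x)$, breaking ties by index. Let $a_1,\dots,a_L$ be the first $L$ members of $\mathcal R$ in this list. A class $c\in\mathcal A_t\setminus\mathcal R$ with $x\in E_c(\mathcal R)$ falls under one of four cases.

1. It precedes $a_L$. The expected number of such classes is $L(t-r)/(r+1)=O(\ell^2)$.
2. It is adjacent to all of $a_1,\dots,a_L$. By (G2), there are fewer than $L$ such classes.
3. It is close to some $a_j$. There are at most $L^2$ such classes.
4. The event in (6) occurs for $c$ and some $a_j$ that is not close to it. The expected number of such classes is at most $1$.

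Hence some $\mathcal R$ satisfies $\sum_{c\in\mathcal A_t\setminus\mathcal R}\gamma(E_c(\mathcal R))=O(\ell^2)$. Let $Z$ be an orthonormal basis of the span of $\{w_a:a\in\mathcal R\}$. At least $t/2$ classes of $\mathcal A_t\setminus\mathcal R$ satisfy (5), and one of them has $\gamma(E_c(\mathcal R))=O(\ell^2/t)$. For this class, Lemma 3 gives
$$\mu_c(E_c(\mathcal A))\le\mu_c(E_c(\mathcal R))=O(\ell^2/t).\qquad∎$$

### 5.5 The blocks and the matrices $P$ and $R$

Let $\mathcal B$ be an ordered list of $t$ distinct classes, and let $S$ be a set of examples whose classes belong to $\mathcal B$. Define
$$\Pi=\Pi(\mathcal B,S)=\{(p,a):\ p\in S,\ a\in\mathcal B,\ a\sim y_p,\ a\text{ comes after }y_p\}.$$
If $t\ge L$ and $S$ contains $s$ examples of each class in $\mathcal B$, then (G1) gives
$$|\Pi|\ge st^2/8. \tag{7}$$

**Lemma 5** *If $N$ is sufficiently large, we can choose $P$, $n$ blocks, $R$ and $\kappa\in(0,1]$, and declare all but at most $2n/C$ blocks good, so that the following hold with an absolute constant $A_1$.*

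*(a) For all $w_a\in V_a$, $b_a\in\mathbb R$ and $\mathcal A_1,\dots,\mathcal A_n\subseteq\{a:w_a\ne0\}$, only $O(\ell^3n_0)$ examples satisfy $y_p\in\mathcal A_{i(p)}$ and $\xi_p\in E_{y_p}(\mathcal A_{i(p)})$.*

*(b) Suppose that $S$ lies in one good block and $|\Pi|>16tD$. For all $u_a\in V_a$, some $(p,a)\in\Pi$ satisfies $\langle\xi_p,P_{y_pa}u_a\rangle\ge\kappa\|u_a\|$.*

*(c) Suppose that $S$ lies in the union of the good blocks and $|\Pi|\ge A_1\ell tn_0$. For all $u_{ia}\in V_a$ and $v_a\in\mathbb R^{n_0}$, some $(p,a)\in\Pi$ satisfies both*
$$\langle\xi_p,P_{y_pa}u_{i(p)a}\rangle\ge\kappa\|u_{i(p)a}\|\quad\text{and}\quad\langle R_{pa},v_a\rangle\ge\kappa\|v_a\| .$$

*Proof.* By Wendel's theorem [11], $j\ge1$ independent centered spherical Gaussian vectors in $\mathbb R^d$ lie in a closed half-space through the origin with probability $\Pr(\mathrm{Bin}(j-1,\frac12)\le d-1)$. By Markov's inequality applied to $2^{-\mathrm{Bin}}$, this is at most $2^d(3/4)^j$. So, if such vectors $g_{pa}$ are indexed by a fixed set $\Pi'\subseteq\Pi$, then
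$$\Pr\big(\exists\text{ nonzero }u_a\ (a\in\mathcal B):\ \langle g_{pa},u_a\rangle\le0\ \text{ on }\Pi'\big)\le2^{td}(3/4)^{|\Pi'|}. \tag{8}$$

*Choice of $P$.* For each edge of the graph, give $P_{ca}=P_{ac}^{\top}$ independent standard Gaussian entries. Call a block *good* if, for all $\mathcal B$, all $S$ in the block and all nonzero $u_a$, at least $|\Pi|/16-tD$ pairs of $\Pi$ satisfy $\langle\xi_p,P_{y_pa}u_a\rangle>0$.

Fix a block, $\mathcal B$ and $S$. The vectors $P_{y_pa}^{\top}\xi_p$ with $(p,a)\in\Pi$ are independent spherical Gaussians, because the bases are orthogonal and $\Pi$ uses each edge in only one direction. By (8), the requirement fails with probability at most
$$2^{tD}\sum_{j<|\Pi|/16-tD}\binom{|\Pi|}{j}\Big(\frac34\Big)^{|\Pi|-j}\le2^{tD}\,8^{|\Pi|/16-tD}\Big(\frac78\Big)^{|\Pi|}\le4^{-tD}.$$
There are at most $C^t2^{tD}$ choices of $(\mathcal B,S)$ for each $t$. For large $D$, a fixed block is thus good with probability at least $1-1/C$. Now let a random block have independent, uniformly rotated bases. By Fubini's theorem, we can fix $P$ so that a random block is good with probability at least $1-1/C$.

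*Choice of the blocks.* For a block $\Xi$, put
$$\Phi_{w,b}(\Xi)=\max_{\mathcal A\subseteq\{a:\,w_a\ne0\}}\ \frac1D\,\#\{p\in\Xi:\ y_p\in\mathcal A,\ \xi_p\in E_{y_p}(\mathcal A)\}.$$
Within $V_c$, membership in $E_c(\mathcal A)$ depends only on the projection onto a $C$-dimensional subspace. The projections of two basis vectors form $\sqrt D$ times a $2\times C$ corner of a uniform orthogonal matrix. As $D\to\infty$, this array converges in total variation to an array of independent standard Gaussians [12].

The fraction of the basis of $V_c$ that lies in $E_c(\mathcal A)$ therefore has mean $\mu_c(E_c(\mathcal A))+o(1)$ and variance $o(1)$. The error bounds depend only on $C$ and $D$. There are at most $C2^C$ pairs $(c,\mathcal A)$, so for large $D$ Lemma 4 gives $\mathbb E\Phi_{w,b}=O(\ell^3)$, uniformly in $(w,b)$.

Now fix $N$. The functions $\Phi_{w,b}$ take values in a fixed finite set. Their level sets are Boolean combinations of boundedly many half-spaces in the coordinates of $\Xi$, and so form a class of finite VC dimension. By the Vapnik–Chervonenkis theorem [13], averages over $n$ independent blocks converge to their means uniformly in $(w,b)$. For large $n$, we can thus fix blocks that satisfy (a), with at most $2n/C$ of them not good.

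*Choice of $R$.* Give $R$ independent standard Gaussian entries between adjacent classes, subject to symmetry. Take $(\mathcal B,S)$ as in (c) and nonzero vectors $u_{ia}$. Let $\Pi'$ be the set of pairs in $\Pi$ with $\langle\xi_p,P_{y_pa}u_{i(p)a}\rangle>0$. Summing over the good blocks gives
$$|\Pi'|\ge|\Pi|/16-tn_0\ge(A_1\ell/16-1)\,tn_0 .$$
By Sauer's lemma [13], open half-spaces through the origin cut out at most $(eC)^D$ subsets of $CD$ vectors in $\mathbb R^D$. So for each $t$ there are at most $C^t2^{tn_0}(eC)^{tn_0}$ possible triples $(\mathcal B,S,\Pi')$, and this family does not depend on $R$.

Apply (8) to the vectors $R_{pa}$, with $d=n_0$, and take a union bound. If $A_1$ is large, we obtain an $R$ with the following property: for every such triple and all nonzero $v_a$, some $(p,a)\in\Pi'$ has $\langle R_{pa},v_a\rangle>0$.

*Choice of $\kappa$.* We have shown that, for unit vectors, some pair makes the inner products in (b), respectively (c), strictly positive. There are finitely many choices of $(\mathcal B,S)$, and the unit spheres are compact. This gives a common lower bound $\kappa>0$. General vectors follow by scaling, with an arbitrary direction assigned to each zero vector. ∎

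### 5.6 Proof of Theorem 2

Fix the ingredients of Lemma 5, and put
$$\Lambda=1+\max\Big(\sqrt D,\ \max_{p,a}\|R_{pa}\|\Big),\qquad H=\frac{6\Lambda}\kappa,\qquad\zeta=\min\Big(\frac\kappa{4H},\frac\epsilon{H^2}\Big).$$
Take $M$ and $\tau$ from Lemma 1. Given $M'$, $\alpha$ and $b$, use the decomposition (3), and write $s_a=\|w_a\|+\|v_a\|$. The blocks that are not good contain at most $2n_0$ examples. We count the correct examples of the good blocks in three steps.

**Step 1: large $u_{ia}$.** Put $r_{ia}=\Lambda s_a+\zeta\|u_{ia}\|$. For $p$ of class $c$ in block $i$,
$$|F_a(p)-b_a-\langle\xi_p,P_{ca}u_{ia}\rangle|\le r_{ia}.$$
Call $a$ *locally large* in block $i$ if $\kappa\|u_{ia}\|\ge2r_{ia}$. List these classes by increasing $b_a+r_{ia}$.

Let $p$ be a correct example of block $i$ whose class $c$ is listed, and let $a$ come after $c$. Since $P_{cc}=0$,
$$F_a(p)<F_c(p)\le b_c+r_{ic}\le b_a+r_{ia}.$$
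Hence $\langle\xi_p,P_{ca}u_{ia}\rangle<2r_{ia}\le\kappa\|u_{ia}\|$.

Suppose that $t\ge L$ listed classes each have at least $s$ correct examples in the block. Lemma 5(b) and (7) force $s\le128D/t$. Sort the listed classes by their numbers of correct examples and sum over $t$. Their total is at most $LD+128D\sum_{t\le C}1/t=O(\ell D)$. Over all good blocks, this step counts $O(\ell n_0)$ examples.

If $a$ is not locally large in block $i$, then $\|u_{ia}\|\le4\Lambda s_a/\kappa$. Therefore $|e_{pa}|\le H\zeta s_a$ throughout that block.

**Step 2: large $v_a$.** Put $r'_a=\Lambda\|w_a\|+H\zeta s_a$. Call $a$ *globally large* if $\kappa\|v_a\|\ge2r'_a$. List these classes by increasing $b_a+r'_a$.

Let $p$ be a correct example of a good block $i$ that was not counted in Step 1. Suppose that its class $c$ is listed, and let $a$ come after $c$. Then $F_c(p)\le b_c+r'_c\le b_a+r'_a$. If $(p,a)$ satisfied both inequalities of Lemma 5(c), then (3) would give
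$$F_a(p)\ge b_a-\Lambda\|w_a\|-\zeta s_a+(\kappa-\zeta)\|u_{ia}\|+\kappa\|v_a\|\ge b_a+r'_a .$$
This contradicts the correctness of $p$.

So if $t\ge L$ listed classes each have at least $s$ such examples, Lemma 5(c) and (7) force $s\le8A_1\ell n_0/t$. Summing as before, this step counts $O(\ell^2n_0)$ examples.

If $a$ is not globally large, then $H\zeta\le\kappa/4$ gives $\frac\kappa2\|v_a\|<(2\Lambda+\frac\kappa2)\|w_a\|$. Hence $w_a\ne0$ and $s_a\le H\|w_a\|$.

**Step 3: the remaining classes.** Let $\mathcal A_i$ consist of the classes that are neither globally large nor locally large in block $i$. For $a\in\mathcal A_i$ and $p$ in block $i$, we have $w_a\ne0$ and
$$|e_{pa}|\le H^2\zeta\|w_a\|\le\epsilon\|w_a\| .$$
If also $a\not\sim y_p$, the terms involving $P$ and $R$ vanish, so $|F_a(p)-X_a(\xi_p)|\le\epsilon\|w_a\|$. This includes the case $a=y_p$. A correct example of block $i$ with $y_p\in\mathcal A_i$ therefore has $\xi_p\in E_{y_p}(\mathcal A_i)$. By Lemma 5(a), there are $O(\ell^3n_0)$ such examples.

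In total, $O(\ell^3n_0)$ of the $m=Cn_0$ examples are correct. ∎

### 5.7 Proof of Theorem 3

Choose points of $\mathbb R^m$ with Gram matrix $M$. Let $\mathcal U$ be a bounded neighborhood of this configuration on which the Gram matrix stays positive definite and within $\tau/2$ of $M$. After rescaling $\sigma$, we may assume $\varphi'(0)=-1/2$.

We pass to the flat limit of the kernel, as is customary in radial interpolation [14]. Put $t=\sigma^{-2}$ and $g_p=\exp(t\|x_p\|^2/2)$. As $t\to0$, uniformly on $\mathcal U$,
$$g_p\,K_\sigma(x_p,x_{p'})\,g_{p'}=1+tM'_{pp'},\qquad M'_{pp'}=\langle x_p,x_{p'}\rangle+o(1). \tag{9}$$
Thus $\|M'-M\|\le\tau$ for all sufficiently large $\sigma$.

Given $\alpha$, put $\alpha'_p=t\alpha_p/g_p$ and $b_a=\sum_{y_p=a}\alpha_p/g_p$. Then
$$g_p\,f_a(x_p)=b_a+\sum_{p':\,y_{p'}=a}M'_{pp'}\alpha'_{p'} .$$
The positive factor $g_p$ does not depend on $a$. So the leveraged rule makes the same predictions on the sample as the scores (4) with coefficients $\alpha'$, and Theorem 2 applies. ∎
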